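\documentclass[journal,draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Exact Scaling of Worst-Case Delay over All Topologies for Fluid GPS Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under Generalized Processor Sharing (GPS), the delay bound of a flow is independent of the length of its route if every link reserves its rate. We determine what happens without such reservations. We consider fluid networks that are assembled, in any topology, from finitely many types of token-bucket flows and of flat or hierarchical GPS links. Each flow type has a rank $r$, computed by iterating max-min fair allocations. If $r$ is finite, the worst-case end-to-end delay over all such networks with routes of at most $H$ links is $\Theta(H^r)$. If $r$ is infinite, one of the networks is unstable. For equal weights, unit link rates, unit bursts, and any fixed utilization bound in $(0,1)$, we show that the worst-case delay over networks with at most $N$ links and $N$ flows is $N^{\Theta(\log N)}$.
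\end{abstract}

%%%%%%%%
\section{Introduction}
\label{sec:intro}

Generalized Processor Sharing (GPS) is the fluid model behind fair queueing \cite{DKS89} and hierarchical link sharing \cite{BZ97}. Parekh and Gallager analyzed it first at a single link \cite{PG93} and then in a network \cite{PG94}. At a single link, the worst case is well understood. Burchard and Liebeherr \cite{BL18} showed that if the link has a convex service curve $\mathcal C$, and the flows have weights $\phi_j$ and concave envelopes $\mathcal E_j$, then the best strict service curve of flow $i$ is
\begin{align}
\label{eq:BL}
\mathcal S_i(t)=\max_{M\not\ni i}\ \frac{\phi_i}{\sum_{j\notin M}\phi_j}
\Bigl(\mathcal C(t)-\sum_{j\in M}\mathcal E_j(t)\Bigr)\,.
\end{align}
This holds even when the rates of the envelopes add up to more than the link rate.

Much less is known about networks. If the weights of a token-bucket flow reserve its rate at every link, then its end-to-end backlog never exceeds its burst size \cite{PG94}. Otherwise, the flow depends on capacity that others leave unused. This is typical for a fast flow under fair queueing with equal weights. Bursts of the cross traffic then turn into bursts of the flow, which passes them on to further flows downstream.

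Parekh and Gallager proved that an underloaded network is stable under \emph{consistent relative session treatment} (CRST), which asks that the ratios of rate to weight order the flows in the same way at all links. Their proof bounds the bursts of one flow after another. A similar induction applies to stochastic traffic \cite{ZTK95}, and fixed-point methods give sufficient conditions for stability in other networks with cycles \cite{LBT01,Bou18}. Some condition is needed. Underloaded GPS networks can be unstable \cite{AFLNT04}, as can networks with other schedulers \cite{KS90,And09}. To our knowledge, it has remained open exactly which weight assignments are safe in every topology, and how much of the growth in the inductive bounds can really occur.

We answer both questions for fluid traffic with token-bucket sources. We fix finitely many types of flows and links, and consider all networks that can be assembled from them. The links may have different rates, constant or varying between two bounds, and their schedulers may be hierarchical. A finite recursion assigns to each flow type a \emph{rank} $r\in\{0,1,\dots,\infty\}$. We prove the following.
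\begin{itemize}
\item If $r<\infty$, the worst-case end-to-end backlog and delay over all networks with routes of at most $H$ links are $\Theta(H^r)$. This order is reached in feed-forward networks with a bounded number of flows.
\item If $r=\infty$, some finite network is unstable. For flat schedulers with a common peak link rate, all networks are stable if and only if the links have a common feasible ordering.
\item With equal weights, unit link rates, unit bursts, and a fixed utilization bound in $(0,1)$, the worst-case delay over networks of size $N$ is $N^{\Theta(\log N)}$. Thus fair queueing has no delay bound that is polynomial in the network size, however light the load.
\end{itemize}
These statements take the worst case over topologies. A particular network may behave better.

The upper bounds follow the inductive pattern of \cite{PG94}. They use a hierarchical form of Eq.~\eqref{eq:BL} for envelopes that overload the link, together with the familiar fact that a link limits the peak rate of its output. Our main contribution is to show that a suitable induction of this kind gives the true exponent. We do so with \emph{gates}, which are chains of links that turn many short bursts into one long burst. The timing inside a gate is that of the staggered greedy regime of \cite{PG94}. Recursive accumulation of bursts has been used for FIFO networks in \cite{CLB00,And09}. Here, the construction must work with prescribed links and weights, and must use the same flows many times over.

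Sec.~\ref{sec:main} contains the model and the theorems, and Sec.~\ref{sec:ranks} collects properties of the ranks. The upper bounds are derived in Sec.~\ref{sec:upper}. Gates are introduced in Sec.~\ref{sec:gates} and assembled into networks in Sec.~\ref{sec:worst}. Sec.~\ref{sec:equal} treats equal weights, and Sec.~\ref{sec:concl} closes with open questions.

%%%%%%%%
\section{Statement of the main results}
\label{sec:main}

Cumulative arrivals $A$, departures $D\le A$, and service processes $C$ are nondecreasing and left-continuous, and vanish for $t\le 0$. We write $A(s,t)=A(t)-A(s)$, and $B=A-D$ for the backlog. The process $A$ has the \emph{envelope} $\sigma+\rho t$ if $A(s,t)\le\sigma+\rho(t-s)$ for all $s\le t$. For $\rho=\infty$ this imposes no constraint.

\begin{definition}
\label{def:link}
A \emph{GPS link} is specified by a guaranteed rate $c$ and a peak rate $\hat c$, with $0<c\le\hat c<\infty$, and by a finite rooted tree with a weight $\phi_v>0$ on each vertex $v$ below the root. The leaves are called \emph{ports}. Each port queues at most one flow, and the processes of a vertex are the sums over its ports. The service process and the departures are Lipschitz, and for almost every $t>0$:
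\begin{itemize}
\item $c\le\dot C(t)\le\hat c$;
\item the total departure rate is at most $\dot C(t)$, with equality if the link is backlogged;
\item if $v$ is backlogged and $w$ is a sibling of $v$, then
\begin{align}
\label{eq:GPS}
\frac{\dot D_v(t)}{\phi_v}\ge\frac{\dot D_w(t)}{\phi_w}\,.
\end{align}
\end{itemize}
\end{definition}

The link is \emph{flat} if all ports are children of the root. Flat links with $c=\hat c$ are those of \cite{PG93,PG94}.

\begin{definition}
\label{def:catalog}
A \emph{catalog} consists of finitely many flow types and link types. A flow type $a$ has parameters $\sigma_a,\rho_a>0$. A link type is a GPS link in which each port $\pi$ is assigned a flow type $a(\pi)$. A \emph{network over the catalog} has finitely many links and flows of these types. The route of a flow is a sequence of ports of its type on distinct links. No port is used by two flows, and ports may be left unused.
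\end{definition}

We write $\rho_\pi=\rho_{a(\pi)}$, and $c_\pi,\hat c_\pi$ for the rates of the link that contains $\pi$. We assume that every flow type has a port and that $\rho_\pi<c_\pi$. Nothing is assumed about the total load of a link. Any given network defines a catalog in which each flow and each link is its own type. This catalog records the rates and weights, and forgets how the links are connected.

In a \emph{scenario}, the source of each flow of type $a$ has the envelope $\sigma_a+\rho_at$, all links obey Definition~\ref{def:link}, and the departures from a port are the arrivals to the next port of the route. If $A$ is the source of a flow and $D$ is the output of its last link, then its end-to-end backlog is $A(t)-D(t)$, and its delay is $\inf\{d\ge0\mid D(t+d)\ge A(t)\}$. A network is \emph{stable} if its backlogs are bounded uniformly over times and scenarios. It is \emph{feed-forward} if its links can be numbered so that the numbers increase along every route.

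The ranks are defined through hierarchical max-min fair allocations \cite{LL21}. Let $p=(p_a)$ be a vector of rates $p_a\in(0,\infty]$, and let $\pi$ be a port. On the link of $\pi$, let $\pi$ request $x_\pi=\infty$, and let every other port $\omega$ request $x_\omega=p_{a(\omega)}$. An inner vertex requests the sum over its ports. The root receives $c_\pi$. Each vertex divides all that it receives among its children $w$ in amounts $y_w=\min\{x_w,\phi_wf\}$, where the \emph{fair share} $f$ is common to these children. We call $(y_v)$ the \emph{allocation for $(\pi,p)$}, and
\begin{align*}
g_\pi(p):=y_\pi
\end{align*}
the \emph{share} of $\pi$.

Suppose that the cross traffic at $\pi$ can burst at the rates $p$. A flow that arrives at a rate in the open interval $(g_\pi(p),\hat c_\pi)$ can then be held back at $\pi$, and later be released faster than it arrived. The first rate at which no port allows this is
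\begin{align}
\label{eq:Psi}
\Psi_a(p):=\min\Bigl\{q\ge\rho_a\ \Big\vert\ q\notin\bigcup_{\pi:\,a(\pi)=a}\bigl(g_\pi(p),\hat c_\pi\bigr)\Bigr\}\,.
\end{align}
Set $p^{(0)}_a=\infty$ for all $a$, and $p^{(j+1)}=\Psi(p^{(j)})$. The \emph{rank} of type $a$ is
\begin{align}
\label{eq:rank}
r_a:=\sup\bigl\{j\ge0\ \big\vert\ p^{(j)}_a>\rho_a\bigr\}\,.
\end{align}
Let $P$ be the number of ports in the catalog, $n$ the largest number of ports of a link type, and $\sigma=\max_a\sigma_a$. We will see that the recursion becomes stationary after at most $P+1$ steps.

\begin{theorem}[Worst-case scaling]
\label{thm:main}
Fix a catalog and a flow type $a$ of rank $r$.
\begin{enumerate}
\item[(a)] Let $r<\infty$. In every network over the catalog whose routes all have at most $H$ links, the end-to-end backlog of a flow of type $a$ is at most $\sigma\sum_{j=0}^r(nH)^j$. The suprema of its backlog and of its delay over these networks and their scenarios are both $\Theta(H^r)$ as $H\to\infty$, with constants that depend on the catalog. This order is attained in feed-forward networks with $O(H)$ links and $O(1)$ flows.
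\item[(b)] Let $r=\infty$. Then there is a network over the catalog, and a scenario, in which the backlog and the delay of a flow of type $a$ are unbounded.
\end{enumerate}
\end{theorem}

\noindent{\bf Example.}
Take two flow types with $\rho_1=\rho_2=\frac13$, and two flat constant-rate link types with one port for each. The first has rate $1$ and weights $(1,3)$. The second has rate $2$ and weights $(7,1)$. Then
\begin{align*}
p^{(1)}=(1,2)\,,\qquad p^{(2)}=(1,\tfrac13)\,,\qquad p^{(3)}=(\tfrac13,\tfrac13)\,.
\end{align*}
Although CRST fails, all networks are stable, and the worst-case delays of the two types are $\Theta(H^2)$ and $\Theta(H)$. If the first link type is allowed to run at any rate between $1$ and $2$, the recursion stops at $(2,2)$, and some network is unstable.

\smallskip
When all peak rates agree, stability can be expressed by the feasible orderings of \cite{PG93}, taken here with a non-strict inequality.

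\begin{corollary}[Feasible orderings]
\label{coro:order}
Suppose that all link types are flat and have the same peak rate. Then all networks over the catalog are stable if and only if there is a total order $\prec$ of the flow types such that, for every port $\pi$,
\begin{align}
\label{eq:order}
\frac{\rho_\pi}{\phi_\pi}\le
\frac{c_\pi-\sum_{\omega:\,a(\omega)\prec a(\pi)}\rho_\omega}{\sum_{\omega:\,a(\omega)\succeq a(\pi)}\phi_\omega}\,,
\end{align}
where $\omega$ ranges over the ports on the link of $\pi$.
\end{corollary}

CRST asks for a common order along which $\rho/\phi$ is nondecreasing. At an underloaded link such an order is feasible, but a feasible order need not be monotone, as remarked in \cite{BL18}. In the setting of the corollary, these other orders account exactly for the gap between CRST and stability in every topology.

Our second theorem concerns plain fair queueing. An \emph{equal-weight catalog of utilization $u$} has flat links with $c=\hat c=1$ and all weights equal, bursts $\sigma_a=1$, and $\sum_\pi\rho_\pi\le u$ on every link type.

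\begin{theorem}[Equal weights]
\label{thm:equal}
Fix $0<u<1$, and consider all equal-weight catalogs of utilization $u$.
\begin{enumerate}
\item[(a)] The largest rank that occurs with at most $n$ ports per link is $(1+o(1))\frac{\log n}{\log(1/u)}$ as $n\to\infty$.
\item[(b)] The supremum of the end-to-end delay over networks with at most $N$ links and $N$ flows is $N^{\Theta(\log N)}$, with constants that depend on $u$. The lower bound holds already for feed-forward networks.
\end{enumerate}
\end{theorem}

%%%%%%%%
\section{Max-min fairness and ranks}
\label{sec:ranks}

A vertex $v$ is \emph{satisfied} in an allocation if $y_v=x_v$. If $v$ is unsatisfied, then so are its ancestors, and
\begin{align}
\label{eq:unsat}
\frac{y_v}{\phi_v}\ge\frac{y_w}{\phi_w}\quad\text{for all siblings $w$ of $v$}\,.
\end{align}
If $x_v=\infty$ and the parent of $v$ receives $X$, then $y_v=\phi_vf$ with
\begin{align}
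\label{eq:f}
f=\max_{M\not\ni v}\frac{X-\sum_{w\in M}x_w}{\sum_{w\notin M}\phi_w}\,.
\end{align}
Here $M$ ranges over sets of children of the parent, and the set of satisfied children attains the maximum \cite[Sec.~III]{BL18}. Applying Eq.~\eqref{eq:f} along the path from the root to $\pi$ shows that $g_\pi(p)$ is positive and nonincreasing in $p$. Since $\rho_\pi<\hat c_\pi$, we also have
\begin{align}
\label{eq:atrho}
\Psi_a(p)=\rho_a\quad\Longleftrightarrow\quad g_\pi(p)\ge\rho_a\ \text{ for all ports $\pi$ of type $a$}\,.
\end{align}

\begin{lemma}
\label{lem:fixed}
The sequence $p^{(j)}$ is nonincreasing, and $p^*:=p^{(P+1)}$ is a fixed point of $\Psi$. In particular, $p^{(j)}_a>\rho_a$ if and only if $j\le r_a$, and $p^*_a>\rho_a$ if and only if $r_a=\infty$.
\end{lemma}

\begin{proof}
Lowering $p$ shrinks the intervals in Eq.~\eqref{eq:Psi}, so $\Psi$ preserves order. Since $p^{(1)}\le p^{(0)}$, the sequence is nonincreasing. For $j\ge1$, the value $p^{(j)}_a$ is $\rho_a$ or the peak rate of a port of type $a$. Hence there are at most $P$ strict decreases after the first step.
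\end{proof}

The next lemma selects the ports that will raise the rate of a flow from $\rho_a$ to a target $y$.

\begin{lemma}
\label{lem:chain}
Let $\rho_a<y\le\Psi_a(p)$. There are ports $\pi_1,\dots,\pi_m$ of type $a$, with $1\le m\le P$, such that the numbers $q_0:=\rho_a$, $q_\ell:=\hat c_{\pi_\ell}$, and $g_\ell:=g_{\pi_\ell}(p)$ satisfy
\begin{align}
\label{eq:chain1}
&g_\ell<q_{\ell-1}<q_\ell\qquad(1\le\ell\le m)\,,\\
\label{eq:chain2}
&g_1<\dots<g_m<y\le q_m\le\Psi_a(p)\,.
\end{align}
\end{lemma}

\begin{proof}
As long as $q_{\ell-1}<y$, the point $q_{\ell-1}$ lies in one of the intervals of Eq.~\eqref{eq:Psi}, which provides $\pi_\ell$. The $q_\ell$ increase strictly, so this gives a sequence of at most $P$ ports with Eq.~\eqref{eq:chain1} and $q_m\ge y$. Take a shortest such sequence. Then $g_m<q_{m-1}<y$. Also $g_{\ell+1}\ge q_{\ell-1}>g_\ell$, since otherwise $\pi_\ell$ could be omitted. Finally, the intervals $(g_\ell,q_\ell)$ cover $[\rho_a,q_m)$, so $q_m\le\Psi_a(p)$.
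\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:order} from Theorem~\ref{thm:main}]
We show that the order exists if and only if all ranks are finite. Given the order, suppose that all types before $a$ have finite rank. Choosing for $M$ in Eq.~\eqref{eq:f} the ports of these types gives $g_\pi(p^*)\ge\rho_a$ at every port of type $a$. By Eq.~\eqref{eq:atrho}, $p^*_a=\rho_a$. By induction, all ranks are finite.

Conversely, order the types by their finite ranks, breaking ties arbitrarily. Fix a link type, and put $F(M)=(c-\sum_{\omega\in M}\rho_\omega)/\sum_{\omega\notin M}\phi_\omega$. A port $\pi$ whose type has rank $r$ satisfies $g_\pi(p^{(r)})\ge\rho_\pi$. Under $p^{(r)}$, types of rank below $r$ request their own rate. The others request at least the common peak rate, so their ports cannot belong to a maximizing set in Eq.~\eqref{eq:f}. Thus $\rho_\pi/\phi_\pi\le F(M_\pi)$ for some set $M_\pi$ of ports of earlier types.

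Let $Q$ be the set of all ports on the link whose types precede $a(\pi)$. Then $f=\max_{M\subseteq Q}F(M)$ is the fair share for requests $\rho_\omega$ on $Q$ and $\infty$ elsewhere. Every $\omega\in Q$ is satisfied, because $M_\omega\subseteq Q$. Hence $f=F(Q)$. Since $M_\pi\subseteq Q$, Eq.~\eqref{eq:order} follows.
\end{proof}

%%%%%%%%
\section{Performance bounds}
\label{sec:upper}

The following lemma is Eq.~\eqref{eq:BL} for affine envelopes, applied at each level of the tree. We include a direct proof, because an inner vertex has a service guarantee only while it is backlogged.

\begin{lemma}
\label{lem:leftover}
Suppose that the arrivals to each port $\omega\ne\pi$ on the link of $\pi$ have the envelope $b+p_{a(\omega)}t$. If $\pi$ is backlogged on $(s,t)$, then
\begin{align*}
D_\pi(s,t)\ge g_\pi(p)(t-s)-nb\,.
\end{align*}
\end{lemma}

\begin{proof}
Let $(y_v)$ be the allocation for $(\pi,p)$. Let $n_v$ be the number of ports of $v$, and $\bar n_v$ the number of the other ports of the link. We show for each $v$ on the path from the root to $\pi$ that
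\begin{align}
\label{eq:path}
D_v(s,t)\ge y_v(t-s)-\bar n_vb\quad\text{if $v$ is backlogged on $(s,t)$}\,.
\end{align}
This is clear for the root. Assume it for the parent $v'$ of $v$, and let $w$ range over the children of $v'$. Let $f$ be their fair share, $M$ the set of satisfied children, and $\Phi=\sum_{w\notin M}\phi_w$. Then $v\notin M$ and $y_{v'}=\sum_{w\in M}x_w+\Phi f$. Define $V$ by $\dot V=\max_w\dot D_w/\phi_w$. By Eq.~\eqref{eq:GPS}, the increments of $D_w$ are at most those of $\phi_wV$, with equality while $w$ is backlogged.

Let $s_0\le s$ be the last time up to $s$ at which $v'$ is empty. Choose $z\in[s_0,t]$ to maximize $f(t-z)-V(z,t)$. For $w\in M$, let $s_w\in[s_0,z]$ be the last time up to $z$ at which $w$ is empty. By the choice of $z$,
\begin{align*}
D_w(s_w,z)=\phi_wV(s_w,z)\ge\phi_wf(z-s_w)\ge x_w(z-s_w)\,.
\end{align*}
Since $D_w(s_w,t)\le A_w(s_w,t)\le n_wb+x_w(t-s_w)$, it follows that $D_w(z,t)\le n_wb+x_w(t-z)$. The parent is backlogged on $(z,t)$, so summing over its children gives
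\begin{align*}
y_{v'}(t-z)-\bar n_{v'}b\le\sum_{w\in M}\bigl(n_wb+x_w(t-z)\bigr)+\Phi V(z,t)\,.
\end{align*}
Hence $f(t-z)-V(z,t)\le\bar n_vb/\Phi$. By maximality, the same holds with $s$ in place of $z$. Multiplying by $\phi_v\le\Phi$ proves Eq.~\eqref{eq:path}.
\end{proof}

Given $H$, set $b_0=0$ and $b_{j+1}=\sigma+nHb_j$, so that $b_{r+1}=\sigma\sum_{j=0}^r(nH)^j$.

\begin{lemma}
\label{lem:envelopes}
Suppose that all routes have at most $H$ links. For every $j\ge0$, a flow of type $a$ has the envelope $b_j+p^{(j)}_at$ at every point of its route.
\end{lemma}

\begin{proof}
For $j=0$ there is no constraint. Assume the claim for $j$ and all flows, and let $q=p^{(j+1)}_a$. The source of a flow of type $a$ has the envelope $\sigma+qt$. Suppose that the flow reaches a port $\pi$ with the envelope $\beta+qt$. By Eq.~\eqref{eq:Psi}, either $\hat c_\pi\le q$ or $g_\pi(p^{(j)})\ge q$. In the first case, the departures have the envelope $qt$. In the second case, given $s\le t$, let $s_0\le s$ be the last time up to $s$ at which $\pi$ is empty. By Lemma~\ref{lem:leftover},
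\begin{align*}
D_\pi(s,t)\le A_\pi(s_0,t)-D_\pi(s_0,s)\le\beta+nb_j+q(t-s)\,.
\end{align*}
Thus each link adds at most $nb_j$ to the burst, which proves the claim for $j+1$.
\end{proof}

The induction runs over $j$, so cycles in the network cause no difficulty.

\begin{proposition}[Network service curve]
\label{prop:upper}
Let $r=r_a<\infty$, and let $\gamma$ be the minimum of $g_\pi(p^{(r)})$ over the ports of type $a$. If all routes have at most $H$ links, then each flow of type $a$ has the end-to-end service curve $[\gamma t-nHb_r]_+$. Its backlog is at most $b_{r+1}$, and its delay is at most $b_{r+1}/\gamma$.
\end{proposition}

\begin{proof}
By Eq.~\eqref{eq:atrho}, $\gamma\ge\rho_a$. By Lemmas~\ref{lem:leftover} and~\ref{lem:envelopes}, each link offers the flow a service curve with rate $\gamma$ and latency $nb_r/\gamma$. The latencies add along the route to at most $\tau=nHb_r/\gamma$. The backlog is then at most $\sigma_a+\rho_a\tau$, and the delay at most $\tau+\sigma_a/\gamma$ \cite[Ch.~1]{LBT01}.
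\end{proof}

%%%%%%%%
\section{Pulses and gates}
\label{sec:gates}

We now develop the parts for the lower bounds. Fix a port $\pi$ and a vector $p$. Let $(y_v)$ be the allocation for $(\pi,p)$, let $g=y_\pi$, and let $\omega$ range over the other ports of the link.

\begin{definition}
\label{def:pulse}
A \emph{pulse for $(\pi,p)$} with \emph{window} $J=[\alpha,\beta)$ and \emph{support} $[\alpha',\beta)\supseteq J$ is a family of arrival processes $A_\omega$, together with Lipschitz processes $Y_\omega$, such that
\begin{enumerate}
\item[(i)] $0\le\dot Y_\omega\le y_\omega$, with $\dot Y_\omega=y_\omega$ on $J$ and $\dot Y_\omega=0$ outside the support;
\item[(ii)] $A_\omega\ge Y_\omega$, with equality outside $J$, and with equality at all times if $\omega$ is satisfied.
\end{enumerate}
\end{definition}

In all scenarios below, the pulses at a link have disjoint supports. The link runs at rate $c$ in their windows and at rate $\hat c$ at all other times. When there are several pulses, $A_\omega$ and $Y_\omega$ denote the sums. The \emph{residual service} $R=C-\sum_\omega Y_\omega$ satisfies $g\le\dot R\le\hat c$, with $\dot R=g$ in the windows and $\dot R=\hat c$ outside the supports.

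\begin{lemma}
\label{lem:pulse}
Let the ports $\omega$ receive pulses for $(\pi,p)$, let $A_\pi$ be Lipschitz, and put
\begin{align}
\label{eq:residual}
D_\pi(t)=\inf_{0\le s\le t}\{A_\pi(s)+R(s,t)\}\,.
\end{align}
If $\dot D_\pi=g$ in every window, then $D_\pi$ and $D_\omega=Y_\omega$ obey Definition~\ref{def:link}.
\end{lemma}

\begin{proof}
In a window, each vertex $v$ departs at rate $y_v$, and the total rate is $c$. By (ii), a backlogged port is unsatisfied. Hence every backlogged vertex is unsatisfied, and Eq.~\eqref{eq:GPS} follows from Eq.~\eqref{eq:unsat}.

Outside the windows, $\pi$ is the only port that can be backlogged. Eq.~\eqref{eq:residual} describes a workconserving queue, so $\dot D_\pi\le\dot R$, with equality while $\pi$ is backlogged. In that case, a vertex $v$ on the path to $\pi$ departs at rate
\begin{align*}
\dot C-\sum_{\omega\text{ not below }v}\dot Y_\omega\ \ge\ c-\sum_{\omega\text{ not below }v}y_\omega\ =\ y_v\,,
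\end{align*}
and each sibling $w$ at rate at most $y_w$. Since $v$ is unsatisfied, Eq.~\eqref{eq:unsat} applies again.
\end{proof}

The departures $Y_\omega$ form a pulse with the same window, support, and residual service. A pulse can therefore be sent through any number of links of the same type, provided that the flow at port $\pi$ of each of them departs at rate $g$ in the window.

\begin{lemma}[Gate]
\label{lem:gate}
Divide $I=[\alpha,\beta)$ into consecutive intervals $J_1,\dots,J_k$. Let a flow pass through port $\pi$ of $k$ links in series. Suppose that it arrives at rate at most $g$ before $\alpha$, then delivers an amount $Z$ at a constant rate $q>g$, and then stops, where
\begin{align*}
g|I|\le Z\le q|I|\,.
\end{align*}
Let link $i$ receive a pulse for $(\pi,p)$ with window $J_i$. If $Z=q|I|$, it may also receive pulses in other windows among $J_1,\dots,J_k$. There is no further traffic. Then Lemma~\ref{lem:pulse} applies at every link. The flow passes without backlog before $\alpha$, leaves the last link at rate $g$ during $I$, and leaves at rate $\hat c$ after $\beta$ until all links are empty.
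\end{lemma}

\begin{proof}
Let $X_0$ be the arrivals of the flow, and define $X_i$ from $X_{i-1}$ by Eq.~\eqref{eq:residual}, using the residual service $R_i$ of link $i$. Let $G$ agree with $X_0$ up to $\alpha$ and have slope $g$ on $I$. On $[0,\beta]$ we have $X_0\ge G$ and $\dot R_i\ge g\ge\dot G$, so $X_i\ge G$ for all $i$.

Write $J_i=[\beta_{i-1},\beta_i)$. We claim that $X_i=G$ on $[0,\beta_i]$. This holds for $i=0$. If it holds for $i-1$, then $X_i\le X_{i-1}=G$ up to $\beta_{i-1}$, and for $\beta_{i-1}\le t\le\beta_i$,
\begin{align*}
X_i(t)\le X_{i-1}(\beta_{i-1})+R_i(\beta_{i-1},t)=G(t)\,.
\end{align*}
This proves the claim. Thus $\dot X_i=g$ on $J_i$, and $X_k=G$ up to $\beta$.

At almost every time, $\dot X_i$ equals $\dot R_i$ or $\dot X_{i-1}$. If $Z=q|I|$, then $\dot X_0\ge g$ on all of $I$, and hence $\dot X_i\ge g$ on $I$ for every $i$. Since $\dot X_i\le\dot R_i$, the rate is exactly $g$ in the additional windows as well.

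After $\beta$, there are no arrivals, and every link offers the flow the rate $\hat c$. The last backlogged link sends at this rate, and the links behind it pass the traffic on.
\end{proof}

We call this arrangement a \emph{gate for $(\pi,p)$ on $I$}. Gates that are driven by pulses for the vector $p$ produce pulses for the vector $\Psi(p)$, as follows.

Let $\rho_a<y\le\Psi_a(p)$, and take $\pi_\ell,g_\ell,q_\ell$ from Lemma~\ref{lem:chain}. Let $I_\ell=[t_{\ell-1},t_\ell)$, for $1\le\ell\le m$, and $J=[t_m,t_{m+1})$ be consecutive intervals with $t_0\ge0$. Define $Z_m=y|J|$ and $Z_{\ell-1}=Z_\ell+g_\ell|I_\ell|$, and require
\begin{align}
\label{eq:lengths}
|I_\ell|\ge\frac{Z_\ell}{q_{\ell-1}-g_\ell}\qquad(1\le\ell\le m)\,.
\end{align}
Given $|J|$, these conditions can be met in the order $\ell=m,\dots,1$. Let $Y$ have rate $g_\ell$ on $I_\ell$, rate $y$ on $J$, and rate zero elsewhere.

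\begin{lemma}
\label{lem:burst}
Let a source of type $a$ send the amount $Z_0$ at rate $\rho_a$, starting at $t_0$. Let the flow pass through gates for $(\pi_\ell,p)$ on $I_\ell$, for $\ell=1,\dots,m$. Additional pulses as in Lemma~\ref{lem:gate} are allowed if Eq.~\eqref{eq:lengths} holds with equality. Then:
\begin{itemize}
\item the output $X$ of the last gate satisfies $X\ge Y$, with equality outside $J$, and with equality at all times if $y=\Psi_a(p)$;
\item the flow has the backlog $y|J|$ in its gates at $t_m$, and none at $t_{m+1}$.
\end{itemize}
\end{lemma}

\begin{proof}
We claim that the output of gate $\ell$ agrees with $Y$ up to $t_\ell$, and then delivers the remaining amount $Z_\ell$ at rate $q_\ell$. For $\ell=0$ this describes the source. Assume the claim for $\ell-1$. The input to gate $\ell$ has rate at most $g_\ell$ before $t_{\ell-1}$, by Eq.~\eqref{eq:chain2}. By Eq.~\eqref{eq:lengths},
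\begin{align*}
g_\ell|I_\ell|\le Z_{\ell-1}\le q_{\ell-1}|I_\ell|\,,
\end{align*}
with equality on the right when Eq.~\eqref{eq:lengths} is an equality. Lemma~\ref{lem:gate} gives the claim for $\ell$.

Thus $X$ delivers the last $y|J|$ units at rate $q_m\ge y$, while $Y$ delivers them at rate $y$. If $y=\Psi_a(p)$, then $q_m=y$ by Eq.~\eqref{eq:chain2}. The source has finished by $t_1\le t_m$, which gives the stated backlog.
\end{proof}

To produce a pulse for $(\pi,\Psi(p))$ with window $J$, we use one flow for each port $\omega\ne\pi$ on the link of $\pi$. Its allocated rate satisfies $y_\omega\le\Psi_{a(\omega)}(p)$, with equality exactly if $\omega$ is satisfied. If $y_\omega\le\rho_\omega$, its source simply sends at rate $y_\omega$ during $J$. Otherwise we apply Lemma~\ref{lem:burst} with $y=y_\omega$. Then Definition~\ref{def:pulse} holds, and none of these sources exceeds its token rate.

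%%%%%%%%
\section{The worst-case networks}
\label{sec:worst}

Let $T_0=\min_a\sigma_a/\max_\pi\hat c_\pi$. A single pulse whose window is no longer than $T_0$ can be sent directly by sources, with $A_\omega=Y_\omega$, since each sends at most its burst size. Both constructions start from such pulses.

\begin{proposition}[Finite rank]
\label{prop:finite}
Let $1\le r\le r_a$ with $r$ finite. There is a constant $\Lambda$ such that, for every integer $k>2\Lambda$, a flow of type $a$ reaches the backlog $p^{(r)}_aT_0(k/\Lambda)^r$ in a feed-forward network with routes of at most $2Pk$ links. The network has $O(k)$ links, and its number of flows does not depend on $k$.
\end{proposition}

\begin{proof}
The construction uses finitely many rates $y_\omega$ and chains from Lemma~\ref{lem:chain}, none of which depend on $k$. We always take equality in Eq.~\eqref{eq:lengths}, so that $t_m-t_0$ is a fixed multiple of $|J|$. Choose an integer $\Lambda\ge1$ such that
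\begin{align}
\label{eq:Lambda}
t_m-t_0\le\Lambda|J|\ \text{ for all chains used},\qquad
y_\omega\le\Lambda\rho_\omega\ \text{ for all rates used at level $0$ below}.
\end{align}
Set $K=2\Lambda+1$ and $T_j=T_0(k/\Lambda)^j$.

A \emph{generator of level $j$ for $\pi$} is a feed-forward network with one output flow for each other port on the link of $\pi$, which has two properties.
\begin{itemize}
\item For each $J=[\alpha,\beta)$ with $|J|\le T_j$ and $\alpha\ge2\Lambda|J|$, it has a scenario, called a \emph{run}, in which the output flows leave as a pulse for $(\pi,p^{(j)})$ with window $J$. The support of the pulse and all activity in the generator lie in the \emph{period} $[\alpha-2\Lambda|J|,\beta)$.
\item Any sequence of runs with disjoint periods respects the envelopes of the sources.
\end{itemize}

A generator of level $0$ has no links. Its sources send at the rates $y_\omega$ during $J$. If a time interval meets the windows of several runs, the first contributes at most $\sigma_{a(\omega)}$. Each later one contributes at most $\Lambda\rho_\omega|J|$, and is preceded within the interval by a silence of length $2\Lambda|J|$. Hence the envelopes are respected.

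For level $j\ge1$, produce the pulse as described after Lemma~\ref{lem:burst}, with $p=p^{(j-1)}$. Give each gate $k$ links, and divide its interval $I_\ell$ into $k$ equal windows. Their length is at most $\Lambda|J|/k\le T_{j-1}$. The gate is driven by $K$ generators of level $j-1$ for $\pi_\ell$, indexed by the residues modulo $K$. The output flows of generator $\kappa$ continue through all links of the gate whose numbers are congruent to $\kappa$, in increasing order. This generator is run once for every window whose number is congruent to $\kappa$.

Each link then receives a pulse in its own window, and additional pulses that Lemma~\ref{lem:burst} permits. A period is $K$ windows long, so the runs of each generator have disjoint periods. They end by $t_m=\alpha$, and begin no earlier than
\begin{align*}
t_0-2\Lambda\cdot\frac{\Lambda|J|}{k}\ \ge\ \alpha-2\Lambda|J|\,.
\end{align*}
This gives the first property. It also shows that runs of level $j$ with disjoint periods call for runs of level $j-1$ with disjoint periods. Since the sources added at level $j$ never exceed their token rates, the second property follows by induction.

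Output flows of a generator that have the same type and the same rate $y_\omega$ are given identical chains and intervals. We let them share their generators of level $j-1$, whose pulses visit the gates of these flows in a fixed order of the flows. Number the links by level, then by the flow to whose gates they belong, and then along the route of that flow. These numbers increase along every route, so the network is feed-forward.

Finally, $p^{(r)}_a>\rho_a$ by Lemma~\ref{lem:fixed}. Treat one flow of type $a$ like an output flow of level $r$, with $y=p^{(r)}_a$ and $|J|=T_r$. By Lemma~\ref{lem:burst}, it reaches the backlog $yT_r$. Each flow traverses at most $Pk$ links in its own gates, and at most $nk\le Pk$ links in the gates of others. A generator has at most $n$ output flows and uses at most $nPK$ generators of the level below. This gives the stated size.
\end{proof}

When the rank is infinite, the fixed point $p^*$ allows us to close the construction into a ring.

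\begin{proposition}[Infinite rank]
\label{prop:ring}
If $r_a=\infty$, then some network over the catalog has a scenario in which the backlog of a flow of type $a$ is unbounded.
\end{proposition}

\begin{proof}
A \emph{role} is a pair $(\pi,\omega)$ of distinct ports of one link type. It calls for a flow of type $a(\omega)$ with the target rate $y=y_\omega$ from the allocation for $(\pi,p^*)$. We add one extra role, with type $a$ and target $y=p^*_a>\rho_a$. For each role whose target exceeds its token rate, apply Lemma~\ref{lem:chain} with $p=p^*=\Psi(p^*)$, and choose integers $k_m,\dots,k_1$ in turn so that
\begin{align}
\label{eq:kl}
k_\ell\ge\frac{2y\,(1+k_{\ell+1}+\dots+k_m)}{q_{\ell-1}-g_\ell}\,.
\end{align}
Let $L$ be the largest value of $k_1+\dots+k_m$, let $K=2L+1$, and define the windows
\begin{align*}
J_i=\bigl[2^{i/L}T_0,\ 2^{(i+1)/L}T_0\bigr)\,,\qquad i\in\mathbb Z\,.
\end{align*}

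\emph{The network.} For every role and every residue $\kappa$ modulo $K$, create one flow. For each $i\ge1$ with $i\equiv\kappa$, this flow performs a \emph{cycle} with $J=J_i$. If its target is at most its token rate, it sends at the target rate during $J_i$. Otherwise it follows Lemma~\ref{lem:burst}, where $I_1,\dots,I_m$ consist of $k_1,\dots,k_m$ consecutive windows that end with $J_{i-1}$. These windows have lengths between $|J_i|/2$ and $|J_i|$. Hence $|I_\ell|\ge k_\ell|J_i|/2$ and $Z_\ell\le y(1+k_{\ell+1}+\dots+k_m)|J_i|$, so Eq.~\eqref{eq:kl} implies Eq.~\eqref{eq:lengths}.

Gate $\ell$ of the flow has $k_\ell$ links, which are used again in every cycle. Each link is responsible for one window $J_{i-d}$ of cycle $i$, with a fixed $d\in\{1,\dots,L\}$. Give this link the \emph{label} $\kappa-d$ modulo $K$. Fix a total order of all links. After its own gates, the flow with role $(\pi,\omega)$ and residue $\kappa$ visits, in this order, port $\omega$ of every link that has label $\kappa$ and belongs to a gate for $\pi$. The flows of the extra role leave after their gates. Flows with empty routes are discarded. Since $d<K$, no route repeats a link.

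\emph{The scenario.} The processes $Y$ of all cycles are given explicitly, and they determine the residual service at every link. A link with label $\kappa$ receives a pulse in $J_i$ for every $i\ge1$ with $i\equiv\kappa$, supported in $J_{i-L}\cup\dots\cup J_i$. These supports are disjoint.

Consider cycle $i$ of a flow, and its link that is responsible for $J_{i-d}$. The preceding pulse at this link ends with $J_{i-d-K}$, before the cycle starts. The following pulse starts no earlier than $J_{i-d+L+1}$, after the cycle ends. If $i-d\ge1$, the link therefore receives exactly the one pulse that Lemma~\ref{lem:gate} requires.

If $i-d\le0$, which happens only in the first cycle of a flow, this pulse is missing. We then insert a twin of the link directly before it on the route of the flow. The twin receives the missing pulse from sources whose routes consist of the twin alone. This is possible because $|J_{i-d}|\le T_0$. The original link has no cross traffic during the first cycle, and the twin has none during later cycles. The link without cross traffic runs at rate $q_\ell$. It leaves the flow unchanged, since the flow never exceeds the rate $q_\ell$ at the input of gate $\ell$ or inside it.

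Lemma~\ref{lem:burst} thus applies to every cycle. It shows that the outputs of the gates are the pulses assumed above, and by Lemma~\ref{lem:pulse} all links obey Definition~\ref{def:link}. A flow of the extra role has the backlog $p^*_a|J_i|$ in cycle $i$, which tends to infinity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds are Proposition~\ref{prop:upper}. A backlog $B$ implies a delay of at least $B/\max_\pi\hat c_\pi$, so it suffices to bound the backlog from below. For $r=0$, an instantaneous burst at a single link gives a backlog arbitrarily close to $\sigma_a$. For $1\le r<\infty$, apply Proposition~\ref{prop:finite} with $k=\lfloor H/(2P)\rfloor$. For $r=\infty$, apply Proposition~\ref{prop:ring}.
\end{proof}

\noindent{\bf Remark.}
In a network with cycles, one may wonder whether the same sources and service processes also admit departures with bounded backlog. In our scenario they do not.

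First consider two solutions $D$ and $D'$ at a single link. Work conservation makes them agree at the root. Suppose that they agree at a vertex with children $w$, and put
\begin{align*}
\Delta=\sum_w[B_w-B'_w]_+=\sum_w[B'_w-B_w]_+\,.
\end{align*}
This function is Lipschitz. If $\max_w\dot D_w/\phi_w\ge\max_w\dot D'_w/\phi_w$, then Eq.~\eqref{eq:GPS} gives $\dot D_w\ge\dot D'_w$ whenever $B_w>B'_w$, and the first sum shows that $\dot\Delta\le0$. In the opposite case, the second sum does. Hence $\Delta=0$, and the solutions agree throughout the tree. This is a form of the contraction property in \cite{BL18}.

In the ring, only the cycles $i,\dots,i+L$ can be active during $J_i$. Their routes visit the $K$ distinct labels $i-L,\dots,i+L$ in nondecreasing order. Placing the twins first within each label shows that the active part of the network is feed-forward. Uniqueness follows link by link, and then window by window.

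%%%%%%%%
\section{Fair queueing with equal weights}
\label{sec:equal}

With equal weights, a flow can inherit large bursts only from flows that are slower by a factor of $u$. This limits the rank, and it suggests the catalogs that reach the limit.

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
\emph{Upper bounds.} We claim that $r_a\ge j\ge1$ implies $\rho_a>u^{1-j}/n$. For $j=1$ this follows from Eq.~\eqref{eq:atrho}, because every share is at least $1/n$.

If $r_a\ge j+1$, then some port $\pi$ of type $a$ has $g_\pi(p^{(j)})<\rho_a$. Let $M$ be the set of ports on its link with $\rho_\omega<u\rho_a$, and let $\nu$ be the number of the other ports, including $\pi$. Then
\begin{align*}
\nu\rho_a+\sum_{\omega\in M}\rho_\omega\le\frac1u\sum_\omega\rho_\omega\le1\,.
\end{align*}
If all types in $M$ had rank below $j$, they would request their own rates under $p^{(j)}$, and Eq.~\eqref{eq:f} would give $g_\pi(p^{(j)})\ge\rho_a$. So some $\omega\in M$ has a type of rank at least $j$, and $\rho_a>\rho_\omega/u>u^{-j}/n$. This proves the claim. Since $\rho_a\le u$,
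\begin{align*}
r_a\le\frac{\log n}{\log(1/u)}\,.
\end{align*}
Given a network with at most $N$ links and $N$ flows, delete its unused ports and regard it as its own catalog. Then $n\le N$ and $H\le N$, and $\gamma\ge1/N$ in Proposition~\ref{prop:upper}. The delay is therefore at most $N\sum_{j\le r_a}N^{2j}=N^{O(\log N)}$.

\emph{Lower bounds.} Fix $0<\theta<u$, and let $\varepsilon=(u-\theta)/2$. For $r\ge2$, take the flow types $0,\dots,r$, and put
\begin{align*}
\rho_j=\varepsilon\theta^{r-j}\,,\qquad n_j=\Bigl\lceil\frac{1+\varepsilon}{\rho_j}\Bigr\rceil\,.
\end{align*}
For $1\le j\le r$, link type $j$ has one port $\pi^j$ of type $j$ and $n_j-1$ ports of type $j-1$. Its load is at most $\varepsilon+(1+\varepsilon)\theta\le u$.

If $p^{(j-1)}_{j-1}\ge1$, then the allocation for $(\pi^j,p^{(j-1)})$ gives each port the rate $1/n_j\le\rho_j/(1+\varepsilon)$, and hence $p^{(j)}_j=1$. By induction, type $r$ has rank at least $r$. The largest link has $n_1=O(\theta^{-r})$ ports. With $n$ ports per link, we thus reach the rank $\log n/\log(1/\theta)-O(1)$. Letting $\theta$ increase to $u$ proves part (a).

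For part (b), keep $\theta$ fixed, and carry out the construction of Proposition~\ref{prop:finite} for type $r$. The output flows of level $j<r$ have type $j$ and the common target $1/n_{j+1}$, which exceeds $\rho_j$ because the load is below one. For $j\ge1$, their chain consists of the single port $\pi^j$, and
\begin{align*}
\frac{t_1-t_0}{|J|}=\frac{1/n_{j+1}}{\rho_j-1/n_j}\le\frac1{\theta\varepsilon}\,.
\end{align*}
For the flow of type $r$, whose target is $1$, this ratio is at most $(1+\varepsilon)/\varepsilon^2$. At level $0$, the target is at most $\rho_0/\theta$. Thus $\Lambda$ in Eq.~\eqref{eq:Lambda}, and with it $K$, can be chosen independently of $r$.

All output flows of a generator share the same $K$ generators of the level below. So the network has at most $2K^rn_1k$ links and at most as many flows. Choose $k=2^r\Lambda$. These numbers are then at most $\Gamma^r$, with a constant $\Gamma$ that depends only on $u$ and $\theta$. Since $T_0=1$, the flow of type $r$ reaches the backlog $2^{r^2}$, and its delay is at least as large. Taking $r=\lfloor\log N/\log\Gamma\rfloor$ completes the proof.
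\end{proof}

%%%%%%%%
\section{Conclusions}
\label{sec:concl}

For fluid GPS networks with token-bucket sources, one integer per flow type determines how the worst-case delay over all topologies grows with the route length. The same recursion decides whether a choice of rates and weights is stable in every topology. It requires only static max-min fair allocations, and it covers class hierarchies and links of different or time-variable rates. For equal weights on unit-rate links, it shows that a single flow can accumulate a backlog that is superpolynomial in the size of the network, at any fixed positive load.

Our lower bounds use fluid traffic, no propagation delays, and sources that time their transmissions precisely. We have not treated packet schedulers or random sources. The worst-case delay in a prescribed topology, and the smallest route length at which a catalog of infinite rank becomes unstable, are also left open.

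\end{document}
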